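\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{{\mathbb F}}

\title{Kolmogorov Extraction with Small Advice: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zimand showed that a computable procedure with $h=\omega(\log(n/m))$ bits of
advice can turn every $n$-bit string of complexity at least $m$, given $n$, into
an $m$-bit string of complexity $m-o(m)$. Here $m<n$ and $h$ are computable from
$n$. We prove this theorem with one union bound and one compression step, and
without concentration inequalities. The argument applies to every computable
advice length $h$ and gives output complexity, conditional on $n$, at least
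$m-(n-m)/2^h-O(1)$. For total computable extractors this is optimal up to an
additive constant whenever $m-(n-m)/2^h\geq h$.
\end{abstract}

{\bf Keywords:} Kolmogorov complexity, extraction with advice, dispersers.

\section{Introduction}

A Kolmogorov extractor receives a partly random string and is expected to return
a shorter string that is nearly incompressible. Outside trivial cases, no total
computable function can do this for all sources. One therefore allows the
extractor $E$ to read, along with the $n$-bit source $x$, an $h$-bit string
$\alpha_x$ of \emph{advice}, which may depend on $x$ arbitrarily. Equivalently,
$E$ prints a list of $2^h$ strings of length $m$, and it succeeds if one of them
has complexity close to $m$.

Fortnow, Hitchcock, Pavan, Vinodchandran and Wang~\cite{fhpvw} proved that a
constant amount of advice raises any fixed positive randomness rate to any fixed
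rate below $1$, even in polynomial time. Zimand~\cite{zim11,zim12} deduced from
a theorem of Vereshchagin and Vyugin~\cite{vv} that constant advice cannot reach
rate $1$ for outputs of superlogarithmic length. His main theorem implies that,
for sources of constant rate, any computable amount of advice tending to
infinity does reach it.

\begin{fact}[{\cite[Theorem 4.4]{zim12}}; proved here as Theorem~\ref{t:main}(b)]
\label{f:main}
Let $m<n$ and $h=\omega(\log\frac nm)$ be computable from $n$. Some computable
$E:\zo^n\times\zo^h\to\zo^m$ admits, for each $x$ with $C(x\mid n)\geq m$, an
advice string $\alpha_x$ with $C(E(x,\alpha_x)\mid m)\geq m-o(m)$.
\end{fact}

The purpose of this note is to give a short proof of Fact~\ref{f:main}. The
proof consists of Lemmas~\ref{l:extract} and~\ref{l:exist} and
Theorem~\ref{t:main}, and it needs only the elementary facts of
Section~\ref{s:prelim}. It also improves the estimate $n/2^{h/2}+O(1)$ given
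in~\cite{zim12} for the loss of complexity.

\begin{fact}[see Theorems~\ref{t:limit} and~\ref{t:main}(a)]
\label{f:tight}
Let $h\leq m\leq n$ be computable from $n$. The largest value of
$C(E(x,\alpha_x)\mid n)$ that a total computable
$E:\zo^n\times\zo^h\to\zo^m$ can guarantee for all $x$ with $C(x\mid n)\geq m$ is
\[
\max\Big\{h,\ m-\frac{n-m}{2^h}\Big\}\pm O(1).
\]
\end{fact}

The extractor behind these statements is found by exhaustive search. For
polylogarithmic $m$, Zimand also obtains polynomial-size circuits, using
approximate counting and the Nisan--Wigderson
generator~\cite[Theorem 4.6]{zim12}. In that range $h=\omega(\log n)$. We observe
in Theorem~\ref{t:poly} that, for such $h$ and polynomial-time computable
parameters, the condenser of Guruswami, Umans and Vadhan~\cite{guv} can replace
the search, and then $E$ runs in polynomial time. This supplement is an
application of their argument. Efficient extraction with logarithmic advice goes
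back to Buhrman, Fortnow, Newman and Vereshchagin~\cite{bfnv}.

\medskip
{\bf The method and its origins.}
Regard $E$ as a table with a row for each source and a column for each advice
string, and call its entries colors. The proof in~\cite{zim12} uses a Chernoff
bound to control the \emph{frequency} of sets of colors in large rectangles. It
then chooses advice that is random given $x$ and compresses twice, first the
source and then the advice. But one good entry in the row of $x$ is enough. So
we need only know that few rows consist \emph{entirely} of colors of low
complexity. Such rows can be enumerated, and if they are few, then $x$ is too
complex to be among them.

This is the defining property of a disperser. Probabilistic constructions of
dispersers go back to Sipser~\cite{sip}, and Radhakrishnan and
Ta-Shma~\cite{rts} found their optimal degree up to constant factors. The work
closest to ours is by Bienvenu, Csima and Harrison-Trainor~\cite{bch}, who
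determine which constant rates can be reached with a fixed number of outputs.
They already reduce extraction to this property, in the language of hypergraphs,
and Lemma~\ref{l:extract} is the argument of one implication in their
Theorem~3.5. Their existence proof applies two Chernoff bounds to a random
hypergraph. It treats constant rates and constant advice, with an input length
chosen to suit the construction, whereas Fact~\ref{f:main} allows any computable
$m<n$.

Thus the ingredients are known, and our contribution is the short derivation and
the sharp bound that comes with it. We take the union bound over \emph{all}
$2^M$ sets of colors, where $M=2^m$, without estimating how many of them are
small. After the inequality $M^K/K!\leq e^M$, the whole calculation comes down
to $2e<8$. It is valid for all $m\leq n$ and all $h$. In particular, it covers
cases such as $m=n-1$, $h=1$, which Fact~\ref{f:main} permits but in which
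$n/2^{h/2}$ is not $o(m)$.

\section{Preliminaries}
\label{s:prelim}

\subsection{Plain complexity}

Logarithms are in base $2$. We fix an optimal universal machine and write
$C(x\mid y)$ for the length of a shortest program that prints $x$ on input $y$.
We omit $y$ when it is empty. The randomness rate of $x$ is $C(x)/|x|$. Three
standard properties will be used. In them, $s$ and $k$ are arbitrary integers.

\begin{itemize}
\item[(P1)] Fewer than $2^s$ strings $z$ satisfy $C(z\mid y)<s$, and they can be
enumerated from $s$ and $y$. (Run all programs shorter than $s$.)

\item[(P2)] If a program $p$, on input $n$, enumerates at most $2^k$ strings,
then each such string $x$ has $C(x\mid n)\leq k+2|p|+O(1)$. (Write $p$ in
self-delimiting form, followed by the position of $x$ in the enumeration.)

\item[(P3)] If $m$ is computable from $n$, then $C(z\mid m)\geq C(z\mid n)-O(1)$.
\end{itemize}

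Hidden constants never depend on $n$ or on the strings involved. In (P2) and
Lemma~\ref{l:extract} they depend on the universal machine alone. Elsewhere they
may also depend on the algorithms for the parameters and for the extractor.

\subsection{Tables}

The parameters $m$ and $h$ are nonnegative integer functions of $n$, and we put
$N=2^n$, $M=2^m$, $H=2^h$. A computable $E:\zo^n\times\zo^h\to\zo^m$ means a
family of total functions, one for each $n$, computed by a single algorithm. For
fixed $n$ it is a \emph{table} with $N$ rows, $H$ columns and $M$ available
\emph{colors}. A set $A$ of colors \emph{covers} the row $x$ if
$E(x,\alpha)\in A$ for every $\alpha\in\zo^h$.

\section{A limit on the complexity extractable with $h$ bits of advice}

We begin with the bound that our extractor will match. Section~\ref{s:positive}
does not rely on it. The proof averages over sets of colors, as
in~\cite{rts} and~\cite[Lemma 3.4]{bch}.

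\begin{theorem}
\label{t:limit}
Let $m$, $h$ and an integer $0\leq k\leq n$ be computable from $n$, and let
$E:\zo^n\times\zo^h\to\zo^m$ be computable. For every $n$, at least $2^k$ rows
$x$ satisfy
\[
C(E(x,\alpha)\mid n)\leq\max\Big\{h,\ m-\frac{n-k}{2^h}\Big\}+O(1)
\qquad\text{for all }\alpha\in\zo^h.
\]
Among these rows, some row has $C(x\mid n)\geq k$, and some row has $C(x)\geq k$.
\end{theorem}

\begin{proof}
Let $d=\lfloor(n-k)/H\rfloor$, and choose uniformly a set of
$a=\min\{M,\lceil M/2^d\rceil+H\}$ colors. If $a=M$, it covers every row.
Otherwise, it covers a row with $j\leq H$ distinct colors with probability
\[
\prod_{i=0}^{j-1}\frac{a-i}{M-i}\geq 2^{-dH}\geq 2^{k-n}.
\]
Hence some set of $a$ colors covers at least $2^k$ rows. The first such set is
computable from $n$. By (P2), each of its elements $z$ has
$C(z\mid n)\leq\log a+O(1)\leq\max\{h,m-d\}+O(1)$. The last assertion follows
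from (P1).
\end{proof}

This recovers the impossibility result~\cite[Theorem 3.2]{zim12}. Let
$\sigma\in(0,1)$ be a rational number computable from $n$, let $m<n$ with
$m=\omega(h+\log n)$, and suppose that every $x$ with $C(x)\geq\sigma n$ has an
output $z$ with $C(z)\geq(1-\epsilon)m$. Taking $k=\lceil\sigma n\rceil$ and
using $C(z)\leq C(z\mid n)+O(\log n)$, we get
$\epsilon\geq(1-\sigma)/2^h-o(1)$.

\section{Extraction from one source with short advice}
\label{s:positive}

We turn to the proof of Fact~\ref{f:main}. The only property that we ask of the
table is the following.

\begin{definition}
For integers $s$ and $k$, a table is \emph{$(s,k)$-dispersing} if every set of
fewer than $2^s$ colors covers fewer than $2^k$ rows.
\end{definition}

In such a table, a row whose colors are all simple is itself simple.

\begin{lemma}
\label{l:extract}
Suppose that a program $p$, on input $n$, prints $s$ and an $(s,k)$-dispersing
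table $E$. If $C(E(x,\alpha)\mid n)<s$ for all $\alpha$, then
$C(x\mid n)\leq k+2|p|+O(1)$.
\end{lemma}

\begin{proof}
By (P1), the set $A=\{z\in\zo^m : C(z\mid n)<s\}$ has fewer than $2^s$ elements.
So it covers fewer than $2^k$ rows, and $x$ is one of them. Given $p$ and $n$,
enumerate $A$ and print each row as soon as all its colors have appeared. Now
apply (P2).
\end{proof}

A single union bound provides the tables.

\begin{lemma}
\label{l:exist}
If $c,d\geq0$ are integers with $dH\geq n-m+3\cdot2^c$, then there is an
$(m-d,\,m-c)$-dispersing table $E:\zo^n\times\zo^h\to\zo^m$.
\end{lemma}

\begin{proof}
Color the cells uniformly and independently, and let $K=\lceil M/2^c\rceil$. The
table fails only if some set of fewer than $M/2^d$ colors covers some $K$ rows.
For a fixed set of colors and fixed rows, this has probability at most
$2^{-dHK}$. There are at most $2^M$ sets of colors and at most $N^K/K!$ sets of
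$K$ rows. Hence the probability of failure is at most
\[
2^M\cdot\frac{N^K}{K!}\cdot2^{-dHK}
\ \leq\ 2^M\cdot\frac{M^K}{K!}\cdot8^{-2^cK}
\ \leq\ 2^M\cdot e^M\cdot8^{-M}\ <\ 1. \qedhere
\]
\end{proof}

Together the two lemmas give the main theorem. Part (b) is Zimand's statement.

\begin{theorem}
\label{t:main}
Let $m\leq n$ and $h$ be computable from $n$.
\begin{itemize}
\item[(a)] There is a computable $E:\zo^n\times\zo^h\to\zo^m$ for which every
$x\in\zo^n$ with $C(x\mid n)\geq m$ has an $\alpha_x\in\zo^h$ satisfying
\[
C(E(x,\alpha_x)\mid n)\geq m-\frac{n-m}{2^h}-O(1).
\]
\item[(b)] If $m<n$ and $h=\omega(\log\frac nm)$, then there is a computable $E$
of the same type for which every such $x$ has an $\alpha_x$ satisfying
$C(E(x,\alpha_x)\mid m)\geq m-o(m)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For an integer $c\geq1$, put $d=\lceil(n-m+3\cdot2^c)/H\rceil$ and let $E$ be
the lexicographically first $(m-d,m-c)$-dispersing table. It exists by
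Lemma~\ref{l:exist}. Given $n$, a program of length $\log c+O(1)$ computes $m-d$
and finds $E$ by exhaustive search. By Lemma~\ref{l:extract}, if
$C(E(x,\alpha)\mid n)<m-d$ for all $\alpha$, then
\[
C(x\mid n)\leq m-c+2\log c+O(1),
\]
where the hidden constant does not depend on $c$. Fix a constant $c$ that makes
the right side less than $m$. Then every $x$ with $C(x\mid n)\geq m$ has an
$\alpha_x$ with $C(E(x,\alpha_x)\mid n)\geq m-d$, and $d=(n-m)/2^h+O(1)$.

(b) At lengths $n$ where $h\geq m$, let $E$ print the first $m$ bits of the
advice. By (P1), some output $z$ has $C(z\mid m)\geq m$. At the other lengths
use the table from (a). Write $2^h=(n/m)^\lambda$, so that $\lambda\to\infty$.
Once $\lambda\geq1$, Bernoulli's inequality gives $2^h\geq\lambda(n-m)/m$, so by
(a) and (P3),
\[
C(E(x,\alpha_x)\mid m)\geq m-m/\lambda-O(1).
\]
This is $m-o(m)$, because $2^m>2^h\geq n/m$ forces $m\to\infty$ along these
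lengths.
\end{proof}

The proof of Fact~\ref{f:main} is complete. For Fact~\ref{f:tight}, note that
printing the advice padded with zeros achieves complexity $h$, by (P1). At each
length we use this table or the one from (a), according to which of $h$ and
$m-(n-m)/2^h$ is larger. Theorem~\ref{t:limit} with $k=m$ gives the matching
bound.

\medskip
Finally, we record the efficient version for longer advice. It contains the
circuit result of~\cite{zim12}. The table and its analysis are adapted
from~\cite{guv}, which builds on the codes of Parvaresh and Vardy~\cite{pv}. For
the running time we use Shoup's theorem~\cite{sho} that an irreducible
polynomial of degree $r$ over $\F_2$ can be found deterministically in time
polynomial in $r$.

\begin{theorem}
\label{t:poly}
Let $m\leq n$ and $h=\omega(\log n)$ be computable in time polynomial in $n$.
There is a polynomial-time $E:\zo^n\times\zo^h\to\zo^m$ for which every
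$x\in\zo^n$ with $C(x\mid n)\geq m$ has an $\alpha_x\in\zo^h$ satisfying
$C(E(x,\alpha_x)\mid m)\geq m-o(m)$.
\end{theorem}

\begin{proof}
If $h\geq m$, copy the advice as before. Assume that $h<m$ and that $n$ is
large, and put
\[
b=\big\lfloor\sqrt{h\lceil\log n\rceil}\big\rfloor,\quad q=2^b,\quad
\ell=2^{\,b-2\lceil\log n\rceil},\quad t=\lfloor m/b\rfloor,\quad s=t\log\ell.
\]
Since $b=\omega(\log n)$ and $b=o(h)$, we have $s=m-o(m)$ and $s\leq m-2\log n$.

Construct $\F_q$ and an irreducible $P\in\F_2[Y]$ of degree $n$. Read $x$ as a
polynomial in $\F_2[Y]$ of degree less than $n$, and let
$x_i=x^{\ell^i}\bmod P$. Read the first $b$ bits of $\alpha$ as $y\in\F_q$, and
let $E(x,\alpha)$ be $(x_0(y),\ldots,x_{t-1}(y))$, padded with zeros to $m$
bits. With repeated squaring, this takes polynomial time.

We claim that $E$ is $(s,s)$-dispersing. Ignoring the padding, let
$A\subseteq\F_q^t$ have fewer than $2^s=\ell^t$ elements. There is a nonzero
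$Q\in\F_q[Z_0,\ldots,Z_{t-1}]$, of degree less than $\ell$ in each variable,
that vanishes on $A$, since its $\ell^t$ coefficients are subject to only $|A|$
homogeneous linear equations. Suppose that $A$ covers $x$. Then
$Q(x_0(Y),\ldots,x_{t-1}(Y))$ vanishes on $\F_q$ and has degree less than
$t\ell n\leq q$, so it is the zero polynomial.

Fix a root $\theta$ of $P$ in an extension of $\F_q$. Since
$x_i(\theta)=x(\theta)^{\ell^i}$, the element $x(\theta)$ is a root of
$Q(Z,Z^\ell,\ldots,Z^{\ell^{t-1}})$. This polynomial has degree less than
$\ell^t$, and it is nonzero because distinct monomials of $Q$ give distinct
powers of $Z$. The map $x\mapsto x(\theta)$ is injective because $P$ is
irreducible over $\F_2$. So $A$ covers fewer than $\ell^t$ rows, as claimed.

By Lemma~\ref{l:extract}, if $C(E(x,\alpha)\mid n)<s$ for all $\alpha$, then
$C(x\mid n)\leq s+O(1)<m$. The theorem follows by (P3).
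\end{proof}

\end{document}
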